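# Optimal Coin Weighing with a Spring Scale for Every Total Weight W ≥ n

Claude

*Autonomous unpublished manuscript*

## Abstract

There are $n$ coins whose unknown non-negative integer weights add up to at most $W$, where $W\ge n$. A spring scale reports the weight of any subset of the coins, and all the weights must be found. Bshouty gave a polynomial time adaptive algorithm for this problem that is optimal up to a constant factor.

We determine the constant for every $W\ge n$. Deterministic algorithms need
$$(2+o(1))\frac{\log\binom{n+W}{n}}{\log(W^2/n)}$$
weighings in the worst case, and a polynomial time adaptive algorithm attains this number. For $W=n^{1+\gamma}$ with fixed $\gamma>0$, this lowers Bshouty's asymptotic bound from $\min(2\gamma,1)n$ to $\frac{2\gamma}{1+2\gamma}n$. For $\gamma>1/2$ it also disproves the lower bound stated in his paper. When $W\ge n(\log n)^{\omega(1)}$, a non-adaptive polynomial time algorithm attains the same asymptotic optimum.

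We also give matching bounds on the number of weighings that can be saved compared with weighing each coin alone. These include the second-order term when $\log W\ge\log^4 n$.

**Keywords:** Combinatorial Search, Coin Weighing, Detecting Matrices.

## 1 Introduction

In the *general coin weighing problem with a spring scale*, the unknown is a vector $w$ of $n$ non-negative integers with $\sum_i w_i\le W$. A weighing chooses a set $S$ of coins and returns $\sum_{i\in S}w_i$. Equivalently, we must learn the linear function $\sum_i w_ix_i$ from its values at chosen points of $\{0,1\}^n$.

Let $Q(n,W)$ be the least worst-case number of weighings of a deterministic adaptive algorithm that finds $w$. The bound $W$ is given; otherwise one weighing supplies it. Logarithms are binary, and we write
$$N=\binom{n+W}{n},\qquad \Lambda=\log\frac{W^2}{n}.$$
Thus $N$ is the number of possible vectors. *Polynomial time* means deterministic time polynomial in $n$ and $\log W$, both for choosing the weighings and for decoding.

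For coins of weights 0 and 1, Erdős and Rényi [ER63] proved that non-adaptive algorithms need $(2-o(1))n/\log n$ weighings. Lindström [L65, L71] and Cantor and Mills [CM66] matched this bound. The general problem was studied by Pippenger [P81], Ruszinkó and Vanroose [RV97], and Grebinski and Kucherov [GK00]. The last of these papers obtains the right order of magnitude non-constructively.

Bshouty [B09] obtained the right order in polynomial time, first for $d$ counterfeit coins of equal weight and then for the general problem. For $W\ge n$ his bound is asymptotically
$$\min\left(n,\ \frac{c\,n\log(W/n+1)}{\log n}\right),\tag{1}$$
where $c=2$ if $W=\omega(n)$ and $c\approx4.803$ if $W=n$. He states (1) with $c=1$ as a lower bound, and concludes that weighing the coins singly is optimal for $W>n^2$.

We know of no later improvement of (1) in the literature. Later algorithms, such as [BM12, HM22], concern vectors with few non-zero entries. The closest existence result we know for large weights is Beck's proof that Siegel's lemma is sharp [B17]. It concerns the maximum norm and gives no decoding algorithm.

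In this paper we find the exact asymptotics for all $W\ge n$.

**Theorem 1.** *As $n\to\infty$, uniformly over all $W\ge n$,*
$$Q(n,W)=(2+o(1))\frac{\log N}{\Lambda}.$$
*An adaptive polynomial time algorithm attains this bound.*

The following table compares the leading terms.

| $W$ | Bound (1) | Theorem 1 |
|---|---|---|
| $n$ | $4.803\,n/\log n$ | $4n/\log n$ |
| $n^{5/4}$ | $n/2$ | $n/3$ |
| $n^{3/2}$ | $n$ | $n/2$ |
| $n^2$ | $n$ | $2n/3$ |
| $n^3$ | $n$ | $4n/5$ |

In particular, the lower bound stated in [B09] fails for $W=n^{1+\gamma}$ with $\gamma>1/2$. Counting gives only $\gamma n/(1+\gamma)$ there. When $W=\omega(n)$ and $W=n^{1+o(1)}$, Theorem 1 agrees with (1). We make no claim about $W<n$ or about the $d$-coin problem.

For superpolynomial $W$, Theorem 1 says only that $Q(n,W)\sim n$. We say that an algorithm *saves* $r$ weighings if it makes at most $n-r$. The next three theorems describe the savings. In each, $C$ is an absolute constant and $n$ is sufficiently large.

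**Theorem 2.** *For all $W\ge n$,*
$$\left\lfloor\frac{n\log n-Cn}{\Lambda}\right\rfloor\le n-Q(n,W)\le\frac{n\log n+Cn}{\Lambda}.$$
*An adaptive polynomial time algorithm saves the amount on the left.*

**Theorem 3.** *For all $W\ge n$, a non-adaptive polynomial time algorithm saves*
$$\left\lfloor\frac{n\log n-Cn\log\log n}{\Lambda}\right\rfloor$$
*weighings. It recovers every $w\in\mathbb Z^n$ with $\sum_i|w_i|\le W$. In particular, it attains the bound of Theorem 1 when $W\ge n(\log n)^{\omega(1)}$.*

**Theorem 4.** *If $\log W\ge\log^4n$, then*
$$\left\lfloor\frac{n\log n-2n-Cn/\log n}{2\log W}\right\rfloor\le n-Q(n,W)\le\frac{n\log n-2n+Cn/\log n}{2\log W}.$$
*A non-adaptive polynomial time algorithm saves the amount on the left, and it recovers every $w\in\mathbb Z^n$ with $\max_i|w_i|\le W$.*

So weighing the coins singly becomes optimal only at $W=(n/4)^{n/2}2^{\pm O(n/\log n)}$.

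Our starting point is Lindström's Möbius construction [L71] and its extension in [B09]. There, a typical row has room for about $\frac12\log n$ bits. It holds a whole number of bounded coins and one unbounded coin. Leftover room is lost, and a coin much heavier than $\sqrt n$ does not fit at all.

We use the unbounded coin as a *carry* into the next row, so that several rows together compute one long congruence. Håstad [H94] and Alon and Vu [AV97] linked such rows in a related way to obtain large threshold weights and ill-conditioned matrices. The halving procedure in Section 3.1 is Bshouty's, run with the new matrices.

Section 2 constructs the matrices. Section 3 gives the algorithms for $\log W\le\log^4n$, and Section 4 treats larger $W$. Section 5 proves the lower bounds and completes the proofs.

## 2 Detecting Matrices with Carries

### 2.1 Möbius Representation

Let $m\ge2$ and $\nu=\lceil\log m\rceil$. Identify each element of $R=\{0,\dots,m-1\}$ with the set of positions of its binary ones. Then $R$ is closed under taking subsets. We call $|a|$ the *level* of $a$.

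Position $j$ belongs to at least $(m-2^j)/2$ elements of $R$. Summing over $j<\nu$ gives
$$\sum_{a\in R}(|a|-2)\ge\frac m2\log m-3m.\tag{2}$$

Every function $g:R\to\mathbb Z$ has a unique representation
$$g(z)=\sum_{a\in R}\hat g(a)\,[a\subseteq z],\qquad\text{where}\quad \hat g(a)=\sum_{z\subseteq a}(-1)^{|a\setminus z|}g(z).$$
Here $[\cdot]$ denotes an indicator. We regard functions on $R$ as columns of length $m$.

**Lemma 5.** *Let $a\in R$ have level $\ell\ge2$, and let $0\le c\le2^{\ell-2}$ be an integer.*

1. *There is a $(0,1)$-column $g$ with $\hat g(a)=c$ whose other coefficients at levels $\ge\ell$ are zero.*
2. *Suppose $a'\in R\setminus\{a\}$ has level $\ell$ and intersects $a$. Then there is a $(0,1)$-column $g$ with $\hat g(a)=c$ and $\hat g(a')=1$ whose other coefficients at levels $\ge\ell$ are zero.*

**Proof.** Fix $j\in a$, taking $j\in a\cap a'$ in part 2. For $T\subseteq a$,
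$$[z\cap a=T]=\sum_{T\subseteq b\subseteq a}(-1)^{|b\setminus T|}[b\subseteq z].$$
There are $2^{\ell-2}$ sets $T\subseteq a\setminus\{j\}$ with $|a\setminus T|$ even. The corresponding indicators have disjoint supports, and the sum of any $c$ of them proves part 1.

This sum vanishes whenever $j\in z$. Adding $[a'\subseteq z]$ therefore keeps its values in $\{0,1\}$, which proves part 2. ■

### 2.2 Detecting Matrix

We write a vector of $m+r$ integers as $(u,v)$, with $u\in\mathbb Z^m$ and $v\in\mathbb Z^r$.

**Theorem 6.** *Let $e_1,\dots,e_r\le t$ be positive integers with*
$$\sum_i e_i\le\frac m2\log m-4m-t\nu^2.\tag{3}$$
*There is an $m\times(m+r)$ $(0,1)$-matrix $M$ with the following properties, where $y=M(u,v)$.*

1. *The vector $u$ can be computed from $y$ and $v$.*
2. *If $0\le v_i<2^{e_i}$ for all $i$, then $(u,v)$ can be computed from $y$.*
3. *If all $e_i=t$, then $\{1,\dots,r\}$ splits into at most $\nu^2$ ordered stages with this property: for arbitrary $(u,v)$, the residues $v_i\bmod2^t$ in a stage can be computed from $y$ and the entries of $v$ in earlier stages.*

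*The construction and the computations take polynomial time.*

**Proof.** Group the elements of $R$ of level at least 3 by their level and their largest member. There are at most $\nu^2$ groups, and any two sets in a group intersect. Cut each group into *runs* of $t$ sets, allowing one shorter run per group. There are at most $m/t+\nu^2$ runs.

A run of $h$ sets at level $\ell$ has *capacity* $h(\ell-2)$. By (2), the total capacity is at least $\frac m2\log m-3m$.

Place the indices $1,\dots,r$ in the runs greedily. Index $i$ uses $e_i$ units of capacity, and we move to the next run when it does not fit. If some index remained unplaced, every run would have fewer than $t$ unused units. This would contradict (3), so all indices are placed.

Consider a run $a_1,\dots,a_h$ at level $\ell$, and put $f=\ell-2$. Rename its indices $1,\dots,k$, and let $E_i=e_1+\dots+e_{i-1}$, so that $E_{k+1}\le hf$. Write
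$$E_i=(s_i-1)f+c_i,\qquad 1\le s_i\le h,\quad 0\le c_i<f\qquad(i\le k).$$
Attach $h$ entries $u_1,\dots,u_h$ of $u$ to the run. By Lemma 5 we can choose columns whose only non-zero coefficients at levels $\ge\ell$ are the following.

- The column of $v_i$ has coefficient $2^{c_i}$ at $a_{s_i}$.
- The column of $u_s$ has coefficient $2^f$ at $a_s$ and, if $s<h$, coefficient 1 at $a_{s+1}$.

Each $a\in R$ of level at most 2 gets one further entry of $u$, with column $[a\subseteq z]$. This defines $M$.

We decode the levels from the top down. Suppose the unknowns of all runs above level $\ell$ are known, and their contributions have been subtracted from $y$. With $u_0=0$, our run then satisfies
$$\hat y(a_s)=u_{s-1}+2^fu_s+\sum_{i:\,s_i=s}2^{c_i}v_i\qquad(1\le s\le h).\tag{4}$$
Multiply (4) by $(-2^f)^{s-1}$ and sum over $s$. The carries $u_1,\dots,u_{h-1}$ cancel, and we obtain
$$\sum_{s=1}^h(-2^f)^{s-1}\hat y(a_s)\equiv\sum_{i=1}^k(-1)^{s_i-1}2^{E_i}v_i\pmod{2^{hf}}.\tag{5}$$

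Once $v_1,\dots,v_{i-1}$ are known, reducing (5) modulo $2^{E_{i+1}}$ gives $v_i\bmod2^{e_i}$. Once $v_1,\dots,v_k$ are known, (4) gives $u_1,\dots,u_h$ in turn. At the end, the entries attached to levels at most 2 are the remaining coefficients of $y$. This proves parts 1 and 2.

For part 3, let a stage consist of the $i$th indices of all runs at one level. Order the stages by decreasing level and then by increasing $i$. A run has at most $hf/t\le\nu$ indices, so there are at most $\nu^2$ stages. ■

**Corollary 7.** *Let $2\le q\le n$ and $\lambda\ge0$, and suppose that*
$$1\le r\le\frac{q\log q-9q-2t\lceil\log n\rceil^2}{2\lambda+\log q}.$$
*If the positive integers $e_1,\dots,e_r\le t$ have average at most $\lambda+4$, then Theorem 6 applies with $m=q-r$.*

**Proof.** We have $m\ge9q/\log q\ge2$. The hypothesis rearranges to
$$r(\lambda+4)\le\frac m2\log q-\frac q2-4m-t\lceil\log n\rceil^2.$$
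Since $m\log(q/m)\le q$, this implies (3). ■

## 3 The General Coin Weighing Problem

Throughout this section $W\ge n$, $\log W\le\log^4n$, and $\nu=\lceil\log n\rceil$.

### 3.1 The Algorithm

Let $\mathcal S_0$ be the partition into single coins. Obtain $\mathcal S_{j+1}$ from $\mathcal S_j$ by merging its sets in pairs, leaving one set unmerged if their number is odd. Then $\mathcal S_\nu$ has one set. If $q_j$ pairs are merged in step $j$, then
$$\sum_{j<\nu}q_j=n-1,\qquad q_j\le\lceil n/2^j\rceil-1\le n/2^j.\tag{6}$$

The algorithm first weighs all the coins together. For $j=\nu-1,\dots,0$, it then finds the weights of the sets in $\mathcal S_j$ from those in $\mathcal S_{j+1}$. It suffices to find the weight of the first set of each pair.

Write $q=q_j$, and order the pairs so that their known weights satisfy $s_1\le\dots\le s_q$. Put
$$e_i=\lfloor\log(s_i+1)\rfloor+1,\qquad t=\lfloor\log(W+1)\rfloor+1,$$
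$$\rho_j=\frac{q\log q-9q-2t\nu^2}{\log(W^2/q)},\qquad r_j=\max(0,\lfloor\rho_j\rfloor).$$
If $r_j=0$, weigh the $q$ first sets singly.

Otherwise, $s_1,\dots,s_{r_j}$ have average at most $W/q$. By concavity, $e_1,\dots,e_{r_j}$ have average at most $\log(W/q)+2$. Corollary 7 with $\lambda=\log(W/q)$ gives a matrix with $q-r_j$ rows and $q$ columns.

Let $v$ consist of the weights of the first sets of the $r_j$ lightest pairs, and let $u$ consist of the weights of the other first sets. These sets are disjoint, so each row is one weighing. Part 2 of Theorem 6 recovers $(u,v)$.

### 3.2 Analysis of the Algorithm

By (6), the algorithm makes $n-\sum_jr_j$ weighings. Put $\mu_j=\log(n/q_j)$. The denominator of $\rho_j$ is $\Lambda+\mu_j$. Since $\log q_j\le\Lambda$,
$$\frac{\log q_j}{\Lambda+\mu_j}\ge\frac{\log q_j-\mu_j}{\Lambda}.$$
Together with $r_j\ge\rho_j-1$, this gives
$$\Lambda r_j\ge q_j(\log n-2\mu_j-9)-2t\nu^2-\Lambda.$$
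Now $q_j\mu_j\le2\sqrt{q_jn}\le2n\,2^{-j/2}$, and $\nu(2t\nu^2+\Lambda)=O(\log^7n)$. Hence
$$\Lambda\sum_jr_j\ge n\log n-O(n).$$
This proves the algorithmic part of Theorem 2 in the present range. Equivalently, the number of weighings is at most
$$\frac{2n\log(W/n)+O(n)}{\Lambda}.\tag{7}$$

### 3.3 A Non-adaptive Algorithm

Without adaptivity we do not know which coins are unusually heavy. We correct for them with a code. Let $w\in\mathbb Z^n$ satisfy $\sum_i|w_i|\le W$, and put
$$k=\lceil n/\nu^7\rceil,\qquad t=\lceil\log(2W/k)\rceil,\qquad r=\left\lfloor\frac{n\log n-9n-2t\nu^2}{2t+\log n}\right\rfloor.$$
Take $M$ from Corollary 7 with $q=n$ and $\lambda=e_1=\dots=e_r=t$. Write $w=(u,v)$.

Binary BCH codes [MS77] give a $(0,1)$-matrix $P$ with $k\lceil\log(n+1)\rceil$ rows and any prescribed number of columns up to $n$. Every binary vector $z$ with at most $k$ ones can be computed from $Pz\bmod2$ in polynomial time.

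The same matrix recovers from $Pz$ any integer vector $z$ with at most $k$ non-zero entries, each of absolute value at most $W$. Indeed, find $z\bmod2$, subtract it, divide by two and repeat. The support never grows, and $O(\log W)$ steps determine $z$.

The algorithm weighs the rows of $M$. For each stage $I$ it also weighs the rows of such a matrix $P$ on the coins of $I$. It then decodes the stages in order.

In stage $I$, write $v_I=v^0+2^tz$, with the entries of $v^0$ in $[-2^{t-1},2^{t-1})$. Part 3 of Theorem 6 gives $v^0$, and hence $Pz$. If $z_i\ne0$, then $|v_i|\ge2^{t-1}\ge W/k$. So $z$ has at most $k$ non-zero entries and can be recovered. After the last stage, part 1 of Theorem 6 gives $u$.

The BCH matrices have $O(n/\log^4n)=O(n/\Lambda)$ rows in total. Also $2t+\log n\le\Lambda+O(\log\log n)$, so
$$r\Lambda\ge n\log n-O(n\log\log n).$$
This proves the saving claimed in Theorem 3 in the present range.

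### 3.4 The Algorithm when $W$ is Close to $n$

When $W/n$ is bounded, the term $O(n)$ in (7) affects the leading constant. We handle this case by hashing small blocks of coins. The independence argument below is the one used for list decoding of linear codes by Zyablov and Pinsker [ZP81].

**Lemma 8.** *Let $k=\lceil\log\log n\rceil^2$. For $n\le W\le kn$, an adaptive polynomial time algorithm finds $w$ with at most $(2+o(1))\log N/\log n$ weighings.*

**Proof.** Note that $n\le\log N=O(n\log k)$. The weights of any $q$ disjoint sets of coins can be found with
$$O\left(\frac{q\log(2W/q)}{\log n}+\sqrt n\right)\tag{8}$$
weighings. If $q\le\sqrt n$, weigh the sets singly. Otherwise treat them as $q$ coins and apply (7).

Put $b=k^2$. Split the coins into blocks of $b$ coins, and weigh the fewer than $b$ leftover coins singly. Find the weight $s_j$ of each block. The blocks with $s_j>b^2$ contain at most $n/k$ coins, and we find the weights of all these coins. By (8), these steps use $o(n/\log n)$ weighings.

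For each remaining block, let $\mathcal C_j$ be the set of non-negative integer vectors of length $b$ with sum $s_j$. Then $\prod_j|\mathcal C_j|\le N$. Let $P_j$ be the least prime exceeding $b^2|\mathcal C_j|^{1+1/k}$. Reduction modulo $P_j$ is injective on $\mathcal C_j$.

A random linear form over $\mathbb F_{P_j}$ is constant on $k+1$ given affinely independent points with probability $P_j^{-k}$. We have $|\mathcal C_j|^{k+1}P_j^{-k}<1$. Hence there is $h_j\in\{0,\dots,P_j-1\}^b$ such that every fibre of $x\mapsto\langle h_j,x\rangle$ on $\mathcal C_j$ has affine dimension less than $k$ over $\mathbb F_{P_j}$. Exhaustive search finds $h_j$ in time $2^{O(b^2\log b)}=n^{o(1)}$.

Once $\langle h_j,x\rangle$ is known, we can therefore choose fewer than $k$ coordinates whose values determine $x\in\mathcal C_j$.

The integer $\langle h_j,x\rangle$ lies in $[0,2^{e_j})$, where $e_j=\lceil\log(b^2P_j)\rceil$. By Bertrand's postulate,
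$$\sum_je_j\le(1+1/k)\log N+O\left(\frac nb\log b\right)=(1+o(1))\log N.$$
Moreover, all $e_j$ are at most some $t=O(b\log b)=o(\log n)$. Choose the least $m\ge2$ with $\frac m2\log m-(3+t)m\ge\sum_je_j$. Then $m\le(2+o(1))\log N/\log n$.

By (2), the blocks can be assigned greedily to elements $a\in\{0,\dots,m-1\}$ of level at least 3, so that the $e_j$ assigned to $a$ sum to at most $|a|-2$. Let $E_j$ be the sum of the $e_i$ assigned to the same element before block $j$. Give coin $i$ of block $j$ the column from part 1 of Lemma 5 with coefficient $2^{E_j}h_{j,i}$ at $a$. Make these $m$ weighings, and call the result $y$.

Decode the levels from the top down. After the coins of higher levels have been subtracted,
$$\hat y(a)=\sum_{j\text{ assigned to }a}2^{E_j}\langle h_j,x_j\rangle,$$
where $x_j$ is the weight vector of block $j$. The binary expansion of this number reveals each $\langle h_j,x_j\rangle$. Use (8) once to find the identifying coordinates of all blocks at this level. This determines those blocks.

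Suppose $q_\ell$ coordinates are needed at level $\ell$. Then $\sum_\ell q_\ell\le n/k$, and there are at most $\nu$ levels. By concavity,
$$\sum_\ell q_\ell\log\frac{2W}{q_\ell}\le\frac nk\log(2k^2\nu)=o(n).$$
So these steps also use $o(n/\log n)$ weighings. ■

## 4 Very Heavy Coins

The construction of Section 2 loses a constant number of bits per row. To avoid this loss we start from a matrix of nearly maximal determinant, obtained by perturbing Paley's quadratic residue matrix [P33].

The *cokernel* of a $p\times p$ integer matrix $A$ is the group $\mathbb Z^p/A\mathbb Z^p$. Smith normal forms with their unimodular multipliers, and integer solutions of linear systems, can be computed in polynomial time [KB79].

### 4.1 A Matrix with a Large Cyclic Cokernel

**Lemma 9.** *For every prime $p\ge37$ there is an explicit $p\times p$ $(0,1)$-matrix $A$ whose cokernel is generated by three elements, and for which $\Delta=|\det A|$ satisfies*
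$$\log\Delta\ge\frac p2\log p-p-6\sqrt p.$$

**Proof.** In the ring $\mathcal R=\mathbb Z[X]/(X^p-1)$, let $J=\sum_{i=0}^{p-1}X^i$. Let $\eta$ be the sum of $X^i$ over the non-zero quadratic residues $i$. Fix a non-residue $s$, and let $A$ be the matrix of multiplication by $\eta+X^s$. It is a circulant $(0,1)$-matrix.

Put $\varepsilon=(-1)^{(p-1)/2}$. The formula for the square of the quadratic Gauss sum gives
$$(2\eta+1-J)^2=\varepsilon(p-J).$$
So $|2\eta(\zeta)+1|=\sqrt p$ at every $p$th root of unity $\zeta\ne1$. The corresponding eigenvalues of $A$ have modulus at least $(\sqrt p-3)/2$, and so does the remaining eigenvalue $(p+1)/2$. The bound on $\Delta$ follows from $\log(1-3/\sqrt p)\ge-6/\sqrt p$.

We have $\eta J=\frac{p-1}2J$ and $J^2=pJ$. The identity above therefore becomes
$$\eta^2+\eta=\frac{\varepsilon p-1}4+\frac{p-\varepsilon}4J,$$
and both coefficients are integers. Thus $\mathbb Z+\mathbb Z\eta+\mathbb ZJ$ is a subring of $\mathcal R$.

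The cokernel of $A$ is $\mathcal R/(\eta+X^s)$. The element $X^s$ generates $\mathcal R$ as a ring, and it equals $-\eta$ in this quotient. So the subring maps onto the cokernel, which is therefore generated as a group by $1,\eta,J$. ■

**Lemma 10.** *In polynomial time, $A$ can be extended to a $(p+2)\times(p+2)$ integer matrix*
$$A'=\begin{pmatrix}A&B\\F&G\end{pmatrix}$$
*whose cokernel is cyclic of order $\Delta$. The entries of $B$ and $F$ lie in $[0,p)$, and those of $G$ have absolute value at most $p^2$.*

**Proof.** By Lemma 9 there are unimodular matrices $U,V$ with
$$UAV=\operatorname{diag}(1,\dots,1,d_1,d_2,d_3),\qquad d_1d_2d_3=\Delta.$$
Writing $\mathbf e_i$ for the unit vectors, start with
$$B=-U^{-1}[\mathbf e_{p-1},\mathbf e_p],\qquad F=[\mathbf e_{p-2},\mathbf e_{p-1}]^{\mathsf T}V^{-1},\qquad G=-I_2.$$
Apply $U$ and $V$ to the first $p$ rows and columns of $A'$, and pivot on $G$. This shows that $A'$ has the same cokernel as
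$$\begin{pmatrix}d_1&0&0\\-1&d_2&0\\0&-1&d_3\end{pmatrix},$$
and that cokernel is cyclic of order $\Delta$. Also,
$$\Sigma:=G-FA^{-1}B=\begin{pmatrix}-1&0\\1/d_2&-1\end{pmatrix}.$$

Subtract integer combinations of the first $p$ columns from the last two, so that $A^{-1}B$ has entries in $[0,1)$. Then do the same with rows, so that $FA^{-1}$ has entries in $[0,1)$. These operations preserve $\Sigma$ and the isomorphism type of the cokernel.

Since $A$ is a $(0,1)$-matrix, $B$ and $F$ now have entries in $[0,p)$. The bound on $G$ follows from $G=\Sigma+F(A^{-1}B)$. ■

### 4.2 The Algorithm

**Lemma 11.** *Let $p$ and $\Delta$ be as in Lemma 9, and suppose $(2W+1)^r\le\Delta$. In polynomial time one can construct an $m\times(m+r)$ $(0,1)$-matrix $M$ with*
$$m=p+O((r+\log p)\log p)$$
*such that every integer vector $(u,v)$ with $\max_i|v_i|\le W$ can be computed from $M(u,v)$ in polynomial time.*

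**Proof.** Put $D=2W+1$, and let the vector $g$ represent a generator of the cokernel of $A'$. For $i=1,\dots,r$, let $g_i$ be the representative of $D^{i-1}g$ that lies in $A'[0,1)^{p+2}$. Its entries have absolute value at most $3p^2$. Every integer solution of the system $A'u+\sum_iv_ig_i=0$ satisfies
$$\Delta\ \Big|\ \sum_iD^{i-1}v_i,\qquad\text{and}\qquad v=0\ \Rightarrow\ u=0.\tag{9}$$

We turn this into a system with coefficients 0 and 1 by the standard device of binary expansion. Each step adds one unknown and one equation. The equation says that the new unknown plus a sum of distinct older unknowns is zero. Let $K=\lceil\log(3p^2+1)\rceil$.

First, in each of the last two equations, write the part that comes from $F$ as $\sum_{k<K}2^k\sum_{j\in J_k}u_j$ for suitable sets $J_k$. Add unknowns $z_k$ with equations $z_k+\sum_{j\in J_k}u_j=0$, and replace that part by $-\sum_k2^kz_k$.

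Now only the $2K$ new unknowns and the last $r+2$ original unknowns can have coefficients outside $\{0,1\}$. All coefficients have absolute value below $2^K$. For each such unknown $x$, add
$$x'+x=0,\qquad x''+x=0,\qquad x'''+x'+x''=0.$$
Then $x'=-x$ and $x'''=2x$. Continuing with $x'''$, after $K$ rounds we have unknowns equal to $\pm2^kx$ for all $k<K$. In the $p+2$ main equations, replace each multiple of $x$ by a sum of distinct unknowns of this kind.

Let $M$ be the matrix of the resulting system, with the new unknowns counted as part of $u$. We have added $2K+3K(2K+r+2)$ equations and equally many unknowns. Each new unknown is a linear function of the original ones, so (9) holds for the integer kernel of $M$.

To decode $y=M(u,v)$, compute any integer solution of $M(u',v')=y$. By (9), this gives $\sum_iD^{i-1}v_i$ modulo $\Delta$. That sum has absolute value at most $(D^r-1)/2<\Delta/2$, so it is determined. Its balanced base-$D$ digits are the $v_i$. By (9), the columns of $u$ are linearly independent, so we can then solve for $u$. ■

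### 4.3 Analysis of the Algorithm

Let $\log W\ge\log^4n$, and let $r$ be the left-hand side in Theorem 4. If $r\le0$, weigh the coins singly. Otherwise $r\le n/(2\log^3n)$. For $p\le n$, the matrix of Lemma 11 then has at most $p+C_0n/\log^2n$ columns, where $C_0$ does not depend on $C$.

Let $p$ be the largest prime not exceeding $n-C_0n/\log^2n$. By the prime number theorem with its classical error term, $[x-x/\log^2x,\,x]$ contains a prime for all large $x$. Hence $p=n-O(n/\log^2n)$, and
$$\log\Delta\ge\frac n2\log n-n-O(n/\log n).$$
On the other hand,
$$r\log(2W+1)\le\frac n2\log n-n-\frac{Cn}{2\log n}+2r.$$
So Lemma 11 applies when $C$ is large enough. Use its matrix on $m+r\le n$ coins, and weigh the other coins singly. This saves $r$ weighings and proves the algorithmic part of Theorem 4.

In this range $\Lambda=(1-O(\log^{-3}n))\,2\log W$. The saving is therefore at least $\lfloor(n\log n-3n)/\Lambda\rfloor$. Together with Section 3, this proves the savings claimed in Theorems 2 and 3 for all $W\ge n$.

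## 5 Lower Bounds

Entropy bounds for non-adaptive weighing are classical [P77]. With adaptivity, a single answer may have very large conditional variance. We bound the sum of these variances by a martingale argument, similar in spirit to the dependence balance bounds of Hekstra and Willems [HW89].

**Lemma 12.** *Let $X$ be a random vector in $\mathbb Z^n$ with finite support. Suppose a deterministic adaptive algorithm always finds $X$ in $m\ge1$ weighings. Put*
$$T=\frac12\sqrt{n\sum\nolimits_i\operatorname{Var}X_i}+\frac12\sqrt{\operatorname{Var}\sum\nolimits_iX_i}.$$
*Then the entropy of $X$ satisfies*
$$H(X)\le\frac m2\log\left(2\pi\mathrm e\left(\frac{T^2}m+\frac1{12}\right)\right).$$

**Proof.** Let $s_j\in\{0,1\}^n$ be the $j$th query and $Y_j=\langle s_j,X\rangle$ its answer. Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_j$, and put
$$\xi_j=\mathbb E[X\mid\mathcal F_j]-\mathbb E[X\mid\mathcal F_{j-1}].$$
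The query $s_j$ is determined by $\mathcal F_{j-1}$. Hence $Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]=\langle s_j,\xi_j\rangle$.

Let $\mathbf1$ be the all-ones vector. Since $s_j-\frac12\mathbf1$ has Euclidean norm $\sqrt n/2$,
$$|\langle s_j,\xi_j\rangle|\le\frac{\sqrt n}2\|\xi_j\|+\frac12|\langle\mathbf1,\xi_j\rangle|.$$
Martingale differences are orthogonal, so
$$\sum_j\mathbb E\|\xi_j\|^2\le\sum_i\operatorname{Var}X_i,\qquad\sum_j\mathbb E\langle\mathbf1,\xi_j\rangle^2\le\operatorname{Var}\sum_iX_i.$$
Minkowski's inequality now gives $\sum_j\mathbb E\operatorname{Var}(Y_j\mid\mathcal F_{j-1})\le T^2$.

An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi\mathrm e(V+1/12))$. To see this, add an independent uniform variable on $[0,1)$ and compare with a Gaussian. Apply this bound to each term of $H(X)=\sum_jH(Y_j\mid\mathcal F_{j-1})$, and use Jensen's inequality. ■

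**Proof of Theorems 2 and 4.** It remains to bound the savings from above. Put $m=Q(n,W)$ and $r=n-m$. For $\kappa\ge1$, let $Z_1,\dots,Z_n$ be independent standard Gaussians, each conditioned to lie in $[-\kappa,\kappa]$. Put
$$\sigma=\frac W{2\kappa n},\qquad X_i=\lfloor\sigma(\kappa+Z_i)\rfloor.$$
Then $0\le X_i\le W/n$, so $X$ is a legal input. Since $\operatorname{Var}Z_i\le1$, the standard deviation of $X_i$ is at most $\sigma+\frac12$. Thus $T\le\frac12(n+\sqrt n)(\sigma+\frac12)$, and
$$\frac{T^2}m+\frac1{12}\le\frac{(n+\sqrt n)^2}{4m}(\sigma+1)^2.$$

Let $\beta=\frac12\log(2\pi\mathrm e)$. Let $\varphi$ be the standard Gaussian density and $P$ its integral over $[-\kappa,\kappa]$. Direct integration shows that $Z_i$ has differential entropy $\beta-\delta$, where
$$\delta=-\log P+\frac{\kappa\varphi(\kappa)\log\mathrm e}P=O(\kappa\mathrm e^{-\kappa^2/2}).$$
The entropy of the integer part of a random variable is at least its differential entropy. So $H(X_i)\ge\log\sigma+\beta-\delta$, and Lemma 12 yields
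$$n(\log\sigma+\beta-\delta)\le m\left(\beta+\log(\sigma+1)+\log\frac{\sqrt n}2+\frac12\log\frac nm+\log(1+n^{-1/2})\right).$$
We have $\frac m2\log\frac nm\le r\beta$ and $m\log(1+n^{-1/2})\le2\sqrt n$. Rearranging gives
$$r\log\frac{\sigma\sqrt n}2\le n\log\frac{\sqrt n}2+n\log\left(1+\frac1\sigma\right)+n\delta+2\sqrt n.$$
Substituting the value of $\sigma$, we get
$$r\Lambda\le n\log n-2n+2r\log(4\kappa)+2n\log\left(1+\frac{2\kappa n}W\right)+2n\delta+4\sqrt n.\tag{10}$$

With $\kappa=1$, (10) gives $r\Lambda\le n\log n+O(n)$. This proves Theorem 2.

If $\log W\ge\log^4n$, it follows that $r=O(n/\log^3n)$. Now take $\kappa=\log n$ in (10), and use $2\log W=\Lambda+\log n$. We obtain
$$2r\log W\le n\log n-2n+O(n/\log^2n).$$
This proves Theorem 4. ■

**Proof of Theorem 1.** Let $k=\lceil\log\log n\rceil^2$, and suppose first that $W>kn$. By Theorem 2, both $Q(n,W)$ and the worst-case cost of our adaptive algorithm equal
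$$\frac{2n\log(W/n)+O(n)}\Lambda+O(1).$$
Since $\log N=n\log(W/n)+O(n)$ and $W/n\to\infty$, this is $(2+o(1))\log N/\Lambda$. The same calculation with error $O(n\log\log n)$ gives the last assertion of Theorem 3.

Now suppose $n\le W\le kn$. Then $\Lambda\sim\log n$, and Lemma 8 gives the upper bound. For the lower bound, let $X$ be uniform on the $N$ legal inputs. Then
$$\mathbb EX_i^2=\frac{2W(W-1)}{(n+1)(n+2)}+\frac W{n+1}\le\frac{3W^2}{n^2},$$
so $T=O(W)$. With $m=Q(n,W)$, counting gives $m\ge\log N/\log(W+1)=\Omega(n/\log n)$. Lemma 12 therefore yields
$$\log N\le\frac m2\left(\log\frac{W^2}m+O(1)\right)\le\frac m2\bigl(\Lambda+O(\log\log n)\bigr),$$
which is the required lower bound. ■
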